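# A Second-Moment Proof of Gram Matrix Preservation under Induced Subgraph Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph training saves computation, provided that a sampled graph gives nearly the same representation as its parent. The main theorem on SMaRS-GNN (Anonymous, 2026) guarantees this by bounding the change in the feature Gram matrices under uniform vertex sampling with recomputed degree normalization. We give a simpler proof whose only probabilistic tools are the variance of a sample mean and Markov's inequality. After a rescaling by the sampled degrees, the error of one propagation step is a centered neighborhood average, and the variance bounds for successive steps telescope. No degree concentration, operator comparison, or rowwise control of propagated features is needed. The argument recovers the original constants. It also removes the degree-ratio assumption, the logarithmic degree threshold, and the logarithm in the error. Stability of singular pooling and predicted labels then follows from a short variational inequality.

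## 1 Introduction

Message passing on large graphs is expensive, and sampling is a standard way to reduce its cost (Hamilton et al., 2017; Zeng et al., 2020). SMaRS-GNN (Anonymous, 2026), whose paper we call *the source*, trains a graph classifier on uniformly sampled induced subgraphs. Its readout depends on a graph only through Gram matrices of propagated features. The source's main theorem shows that sampling approximately preserves these matrices.

That theorem has a conditional form, which assumes a bound on the propagation error (source Theorem 3.1), and an explicit form, which assumes only conditions on the graph and features (source equation (10) and Corollary B.5). The difficulty lies in the explicit form, where three effects interact:

1. Sampling deletes messages.
2. The surviving messages are reweighted by the random degrees of both endpoints.
3. The errors of one step are carried through all later steps.

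The source treats the first two effects separately. It proves a hypergeometric tail bound, uses it to control every sampled degree, and compares the subgraph operator with an unbiased operator in spectral norm. It then bounds the message variance using a rowwise estimate of the propagated features. We show that one variance calculation handles both effects.

This paper makes three contributions.

- We prove a mean-square Gram matrix bound from that calculation and a telescoping sum.
- We deduce the explicit form of the main theorem with its original constants and failure probability. The conditional form is also proved. Its original argument is already short, and we keep it apart from a quicker derivation of the variance formula.
- We shorten the passage from Gram matrices to predicted labels and remove one of its hypotheses.

**Relation to prior work.** The closest work is the source, which contains the only earlier proof we know. The diagonal matrix $T$ below appears there, as does an error recursion across orders. The source bounds $T-I$ uniformly and pays for it at each step, whereas we carry $T$ through the recursion. The finite-population variance formula and the device of conditioning on the sample size within a subpopulation are classical (Cochran, 1977). Chen et al. (2018) compute such variances for neighbor sampling in graph convolutional networks. Related approximation results cover normalized convolutions on random graphs with logarithmic degrees (Keriven et al., 2020), subsampling through graphon limits (Levie, 2023), and the loss bias caused by uniform node sampling (Wang et al., 2026). Our eigenvector argument is the known variational proof of a Davis–Kahan bound (Davis & Kahan, 1970), in the form used by Vu & Lei (2012).

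## 2 Subgraph propagation and singular pooling

### 2.1 Sampling and Gram matrices

Let $G$ be a simple undirected graph on $N\ge3$ vertices, with adjacency matrix $A$, degree matrix $D=\operatorname{diag}(d_i)$, and fixed features $X\in\mathbb R^{N\times p}$. Put $\mathcal L=D^{-1/2}AD^{-1/2}$, with the convention $0^{-1/2}=0$.

Draw a uniform set $S$ of $m$ vertices, where $2\le m\le N$, and let $P$ select the rows indexed by $S$. The induced subgraph $G_s$ has degrees $d_i^s$, and $\mathcal L_s$ is its adjacency matrix normalized by these degrees. Define

$$F_k=\mathcal L^kX,\qquad F_{k,s}=\mathcal L_s^kPX,\qquad E_k=F_{k,s}-PF_k,$$

$$Q_k=\frac{F_k^\top F_k}{N},\qquad Q_{k,s}=\frac{F_{k,s}^\top F_{k,s}}{m},\qquad q=\frac{m-1}{N-1}.$$

Thus $1-q=(N-m)/(N-1)$. All probabilities are over $S$.

### 2.2 Readouts and predictions

For $W_A\in\mathbb R^{p\times h}$, put $C_k=W_A^\top Q_kW_A$. Let $v_k$ be a unit leading eigenvector of $C_k$, signed to have positive inner product with a fixed unit anchor $a_k$. The readouts and logits are

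$$g_k=\tau_kv_k,\qquad s(G)=W_o\sum_{k=1}^K\alpha_kg_k+b_o,$$

where $\tau_k>0$ and $\alpha_k\in\mathbb R$. The predicted label maximizes the logits. Replacing $Q_k$ by $Q_{k,s}$, with the same parameters, defines $C_{k,s}$, $v_{k,s}$, $g_{k,s}$, and $s(G_s)$.

## 3 Theoretical Results

We first state the source's theorem and then the stronger estimate from which its explicit form follows. Appendix A contains the proofs.

### 3.1 Gram matrix preservation

**Theorem 3.1 (Sampling and propagation; source Theorem 3.1 and Corollary B.5).** *Assume one of the following.*

*(a) Conditional form. For $1\le k\le K$, the rows of $F_k$ have norm at most $R_k$. The deterministic numbers $r_k\ge0$ satisfy*

$$\mathbb P\{\|E_k\|_{\rm op}\le\sqrt m\,r_k\text{ for all }k\le K\}\ge1-\eta_p.$$

*(b) Explicit form. The rows of $X$ have norm at most $M$, $d_{\min}>0$, $d_{\max}/d_{\min}\le\kappa$, and $m<N$. The numbers $\eta_d,\eta_z>0$ satisfy $\eta_p:=\eta_d+\eta_z<1$ and $qd_{\min}\ge12\log(2m/\eta_d)$. Set $R_k=R=M\sqrt\kappa$, $c_N=(N-1)/(N-2)$, and*

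$$u=\sqrt{\frac{3\log(2m/\eta_d)}{qd_{\min}}},\qquad r_k=R\left(3ku+\sqrt{\frac{kKc_N(1-q)}{\eta_zqd_{\min}}}\right).$$

*In either case, let $0<\eta_g<1-\eta_p$. With probability at least $1-\eta_g-\eta_p$, for all $1\le k\le K$,*

$$\|Q_{k,s}-Q_k\|_{\rm op}\le\varepsilon_k:=R_k^2\sqrt{\frac{K(1-q)}{\eta_gm}}+2R_kr_k+r_k^2.\tag{1}$$

*On this event, $\|C_{k,s}-C_k\|_{\rm op}\le B^2\varepsilon_k$ for every $W_A$ with $\|W_A\|_{\rm op}\le B$.*

**Theorem 3.2 (A mean-square bound).** *Suppose only that $d_{\min}\ge2$ and that the rows of $X$ have norm at most $M$. Put*

$$\omega=\sqrt{\frac{1-q}{q(d_{\min}-1)}}.$$

*For every $k\ge1$,*

$$\big(\mathbb E\|Q_{k,s}-Q_k\|_F^2\big)^{1/2}\le M^2\left(\sqrt{\frac{1-q}{m}}+2\omega\sqrt k\right).\tag{2}$$

**Remark (Why degree concentration is unnecessary).** Multiply the feature at each sampled vertex $j$ by $\sqrt{d_j^s/(qd_j)}$. When $\mathcal L_s$ is applied, the random degree $d_j^s$ cancels. Up to its own scale factor, each vertex then receives the sample mean of fixed vectors attached to its neighbors. The rescaling has to be undone only at the input and the output, where a second moment suffices. Vertices with atypical sampled degree, including isolated ones, need no exceptional event.

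### 3.2 From Gram matrices to labels

**Theorem 3.3 (Pooling and prediction).** *Let $h\ge2$. Suppose that, on an event of probability at least $1-\eta$, $\|C_{k,s}-C_k\|_{\rm op}\le b_k$ for all $k\le K$. Assume that, for each $k$,*

$$\delta_k:=\lambda_1(C_k)-\lambda_2(C_k)>0,\qquad \xi_k:=\frac{2\sqrt2\,b_k}{\delta_k}<\zeta_k\le a_k^\top v_k.$$

*On that event, each $v_{k,s}$ is uniquely determined, and*

$$\|g_{k,s}-g_k\|_2\le\tau_k\xi_k,\qquad \|s(G_s)-s(G)\|_\infty\le t(G):=\|W_o\|_{2\to\infty}\sum_{k=1}^K|\alpha_k|\tau_k\xi_k.$$

*If the two largest entries of $s(G)$ differ by more than $2t(G)$, then $G$ and $G_s$ receive the same label with probability at least $1-\eta$.*

Taking $b_k=B^2\varepsilon_k$ gives source Theorems 3.2 and B.7 without their additional assumption $b_k\le\delta_k/4$.

## 4 Discussion

The table records what becomes of the steps in the original proof of the explicit bound.

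| Step in the source | Treatment here |
|---|---|
| Hypergeometric Chernoff bound | Not needed |
| Union bound over sampled degrees | Not needed |
| Spectral comparison of $\mathcal L_s$ with $q^{-1}P\mathcal LP^\top$ | Not needed |
| Rowwise bound on $\mathcal L^kX$ through $\kappa$ | Not needed |
| Message variance and error recursion | Lemma A.2 and a telescoping sum, which also cover normalization |
| Three kinds of failure event | Markov's inequality applied to (2) |

For fixed $K$, $M$, and confidence level, (2) gives an error of order $m^{-1/2}+(qd_{\min})^{-1/2}$. It therefore suffices that $qd_{\min}\to\infty$, with any degree ratio. The source's rate requires $qd_{\min}/\log m\to\infty$ and bounded $\kappa$.

Some degree growth is necessary in general. For a $d$-regular graph with $X=\mathbf 1$ and $k\ge1$, we have $Q_k=1$, while $Q_{k,s}$ is at most the fraction of sampled vertices that are not isolated. If $d$ is fixed, $N\to\infty$, and $q\to q_0<1$, the expected isolated fraction tends to $(1-q_0)^d>0$.

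The source's results on training risk and feature perturbations concern separate questions and are not revisited here.

## References

Anonymous. SMaRS-GNN: A scalable and robust graph neural network integrating higher-order information. Submission to ICLR 2027, 2026.

Jianfei Chen, Jun Zhu, and Le Song. Stochastic training of graph convolutional networks with variance reduction. In *International Conference on Machine Learning*, 2018. arXiv:1710.10568.

William G. Cochran. *Sampling Techniques*. Wiley, third edition, 1977.

Chandler Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

Will Hamilton, Zhitao Ying, and Jure Leskovec. Inductive representation learning on large graphs. In *Advances in Neural Information Processing Systems*, 2017.

Svante Janson, Tomasz Łuczak, and Andrzej Ruciński. *Random Graphs*. Wiley, 2000.

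Nicolas Keriven, Alberto Bietti, and Samuel Vaiter. Convergence and stability of graph convolutional networks on large random graphs. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2006.01868.

Ron Levie. A graphon-signal analysis of graph neural networks. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2305.15987.

Vincent Q. Vu and Jing Lei. Minimax rates of estimation for sparse PCA in high dimensions. In *International Conference on Artificial Intelligence and Statistics*, 2012. arXiv:1202.0786.

Clement Wang, Antoine Vialle, Robin Vaysse, and Thomas Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.

Hanqing Zeng, Hongkuan Zhou, Ajitesh Srivastava, Rajgopal Kannan, and Viktor K. Prasanna. GraphSAINT: Graph sampling based inductive learning method. In *International Conference on Learning Representations*, 2020.

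## A Complete proofs

### A.1 Two elementary identities

**Lemma A.1 (Variance of a sample mean).** *Let $y_1,\dots,y_n$, $n\ge2$, be vectors in a Euclidean space, with mean $\bar y$ and variance $\sigma^2=n^{-1}\sum_j\|y_j\|^2-\|\bar y\|^2$. The mean of a uniform sample of size $t\ge1$, drawn without replacement, has expectation $\bar y$ and mean squared error*

$$\frac{n-t}{t(n-1)}\,\sigma^2.$$

*Proof.* List the vectors $y_j-\bar y$ in uniformly random order as $Z_1,\dots,Z_n$. Each has mean zero. By symmetry, $\mathbb E\|Z_1+\dots+Z_t\|^2=t\sigma^2+t(t-1)c$, where $c=\mathbb E\langle Z_1,Z_2\rangle$. The sum vanishes for $t=n$, so $c=-\sigma^2/(n-1)$. Divide by $t^2$. □

For a fixed $F\in\mathbb R^{N\times p}$, let $\bar y_i$ and $\sigma_i^2$ be the mean and variance of $y_j=F_{j,:}/\sqrt{d_j}$ over the neighbors $j$ of $i$. Then $(\mathcal LF)_{i,:}=\sqrt{d_i}\,\bar y_i$. Each $j$ lies in $d_j$ neighborhoods, so if $G$ has no isolated vertices,

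$$\sum_i d_i\sigma_i^2=\|F\|_F^2-\|\mathcal LF\|_F^2.\tag{3}$$

This is the law of total variance for one step of the stationary random walk. It gives $\|\mathcal L\|_{\rm op}\le1$. Isolated vertices only add zero rows and columns, so the same norm bound holds for every graph, including $G_s$.

### A.2 One step of propagation

Assume $d_{\min}\ge2$. For a random matrix $Y$ with $m$ rows, write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|_F^2/m)^{1/2}$. Let $T$ be the diagonal matrix with entries $T_i=\sqrt{d_i^s/(qd_i)}$, $i\in S$, and define the linear map

$$\Delta(F,J)=\mathcal L_sTPF-TP\mathcal LF+(T-I)PJ.$$

**Lemma A.2 (One-step variance).** *For deterministic $F,J\in\mathbb R^{N\times p}$,*

$$\|\Delta(F,J)\|_{\rm rms}^2\le\frac{\omega^2}{N}\left(\|F\|_F^2-\|\mathcal LF\|_F^2+\|J\|_F^2\right).$$

*Proof.* With $y_j$, $\bar y_i$, and $\sigma_i^2$ as in (3), the row of $\Delta(F,J)$ at $i\in S$ is

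$$\Delta_i=\frac1{\sqrt{qd_i^s}}\sum_{j\in S,\;j\sim i}(y_j-\bar y_i)+(T_i-1)J_{i,:},$$

where the first term is zero if $d_i^s=0$. Given $i\in S$ and $d_i^s$, the sampled neighbors form a uniform subset of that size of the neighborhood of $i$. The first term is then centered and the second is constant. By Lemma A.1,

$$\mathbb E\big[\|\Delta_i\|_2^2\mid i\in S,\ d_i^s\big]\le\frac{d_i-d_i^s}{q(d_i-1)}\,\sigma_i^2+(T_i-1)^2\|J_{i,:}\|_2^2.$$

Given only $i\in S$, the degree $d_i^s$ is the sum of a uniform sample of $m-1$ of the $N-1$ numbers $A_{ij}$, $j\ne i$. By Lemma A.1, its mean is $qd_i$ and its variance is

$$q(1-q)d_i\,\frac{N-1-d_i}{N-2}\le q(1-q)d_i.$$

Since $|T_i-1|\le|T_i^2-1|=|d_i^s-qd_i|/(qd_i)$, averaging over $d_i^s$ gives

$$\mathbb E\big[\|\Delta_i\|_2^2\mid i\in S\big]\le\frac{1-q}{q}\left(\frac{d_i\sigma_i^2}{d_i-1}+\frac{\|J_{i,:}\|_2^2}{d_i}\right)\le\omega^2\left(d_i\sigma_i^2+\|J_{i,:}\|_2^2\right).$$

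Multiply by $\mathbb P(i\in S)/m=1/N$, sum over $i$, and apply (3). □

### A.3 The Gram matrix bounds

*Proof of Theorem 3.2.* Put $e_l=\|F_l\|_F^2/N$, so that $M^2\ge e_0\ge e_1\ge\cdots\ge0$.

*Propagation.* The sum $\sum_{l<n}\mathcal L_s^{n-1-l}\Delta(F_l,0)$ telescopes to $\mathcal L_s^nTPX-TPF_n$. Hence

$$E_n=-\mathcal L_s^n\Delta(0,X)+\sum_{l=0}^{n-1}\mathcal L_s^{n-1-l}\Delta(F_l,0)+\Delta(0,F_n).\tag{4}$$

Take $n=2k$. To obtain the stated constant, add and subtract $\frac12\Delta(0,X)$:

$$E_{2k}=\left(\tfrac12I-\mathcal L_s^{2k}\right)\Delta(0,X)+\sum_{l=0}^{2k-2}\mathcal L_s^{2k-1-l}\Delta(F_l,0)+\Delta\!\left(F_{2k-1},\,F_{2k}-\tfrac12X\right).$$

The eigenvalues of $\mathcal L_s^{2k}$ lie in $[0,1]$, so $\|\frac12I-\mathcal L_s^{2k}\|_{\rm op}\le\frac12$. Also $\langle X,F_{2k}\rangle=\|F_k\|_F^2$, so $\|F_{2k}-\frac12X\|_F^2/N=e_{2k}-e_k+e_0/4$. Applying Lemma A.2 to each term gives

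$$\begin{aligned}\|E_{2k}\|_{\rm rms}&\le\omega\left(\tfrac12\sqrt{e_0}+\sum_{l=0}^{2k-2}\sqrt{e_l-e_{l+1}}+\sqrt{e_{2k-1}-e_k+e_0/4}\right)\\&\le\omega M\left(1+\sqrt{2k-1}\right)\le2\omega M\sqrt k,\end{aligned}\tag{5}$$

where the second line uses $e_{2k-1}\le e_k$ and the Cauchy–Schwarz inequality.

*Sampling.* Since $\mathcal L$ and $\mathcal L_s$ are symmetric,

$$Q_{k,s}-Q_k=\left(\frac{(PX)^\top PF_{2k}}m-\frac{X^\top F_{2k}}N\right)+\frac{(PX)^\top E_{2k}}m.$$

The bracket is the error of a sample mean of the fixed matrices $X_{i,:}^\top(F_{2k})_{i,:}$. Their average squared Frobenius norm is at most $M^2e_{2k}\le M^4$. By Lemma A.1, the root mean square of the bracket's Frobenius norm is at most $M^2\sqrt{(1-q)/m}$. The last term has Frobenius norm at most $M\|E_{2k}\|_F/\sqrt m$. The triangle inequality and (5) give (2). □

*Proof of Theorem 3.1.* The assertion about $C_k$ follows from (1), because $C_{k,s}-C_k=W_A^\top(Q_{k,s}-Q_k)W_A$.

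*Case (a).* Let $\widetilde Q_k=(PF_k)^\top PF_k/m$. This is a sample mean of matrices with Frobenius norm at most $R_k^2$ and population mean $Q_k$. By Lemma A.1 and Markov's inequality, $\|\widetilde Q_k-Q_k\|_F$ exceeds the first term of $\varepsilon_k$ with probability at most $\eta_g/K$. On the assumed event, expanding $F_{k,s}=PF_k+E_k$ gives $\|Q_{k,s}-\widetilde Q_k\|_{\rm op}\le2R_kr_k+r_k^2$. A union bound proves (1).

*Case (b).* Write $\eta=\eta_g+\eta_p$, $d=d_{\min}$, and $\rho_k=\sqrt{kK(1-q)/(\eta qd)}$. The hypotheses give $d\ge12\log4>16$, so Theorem 3.2 applies. By Markov's inequality and a union bound, with probability at least $1-\eta$,

$$\|Q_{k,s}-Q_k\|_F\le M^2\sqrt{\frac{K(1-q)}{\eta m}}+2M^2\rho_k\sqrt{\frac d{d-1}}\qquad(1\le k\le K).\tag{6}$$

It remains to compare constants. The first term of (6) is at most the first term of $\varepsilon_k$. Since $u\ge d^{-1/2}\ge1/(d-1)$, we have $r_k\ge M\{\rho_k+1/(d-1)\}$. Therefore

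$$2Rr_k+r_k^2\ge2M^2\rho_k+\frac{2M^2\rho_k}{d-1}=2M^2\rho_k\frac d{d-1},$$

which is at least the second term of (6). □

### A.4 Singular pooling and classification

*Proof of Theorem 3.3.* Work on the given event and omit the index $k$. Put $\Gamma=C_s-C$. Let $w$ be any unit leading eigenvector of $C_s$, signed so that $c=v^\top w\ge0$. The spectral gap of $C$ and the inequality $w^\top C_sw\ge v^\top C_sv$ give

$$\delta(1-c^2)\le v^\top Cv-w^\top Cw\le w^\top\Gamma w-v^\top\Gamma v=(w-v)^\top\Gamma(w+v)\le2b\sqrt{1-c^2}.$$

Thus $\|w-v\|_2^2=2(1-c)\le2(1-c^2)\le\xi^2$, and $a^\top w\ge\zeta-\xi>0$. In particular, no leading eigenvector of $C_s$ is orthogonal to $a$. The leading eigenspace is therefore a line, and the anchor selects $w$.

This proves the readout bound, and the triangle inequality gives the logit bound. Each difference between two logits changes by at most $2t(G)$, so a larger margin preserves the predicted label. □

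### A.5 A remark on the intermediate propagation estimate

The proofs above are complete without source Proposition B.4, which states that the hypotheses and constants in (b) satisfy (a). For readers who want that estimate itself, it follows from (4) and a textbook tail bound.

The rows of $D^{-1/2}F_{l+1}$ are averages of rows of $D^{-1/2}F_l$, so all rows of $F_l$ have norm at most $R$. A hypergeometric variable $Z$ with mean $\mu$ satisfies $\mathbb P(|Z-\mu|\ge u\mu)\le2e^{-u^2\mu/3}$ for $0<u\le1$ (Janson et al., 2000, Corollary 2.3 and Theorem 2.10). A union bound over vertices, each included with probability $m/N$, gives $\|T-I\|_{\rm op}\le u$ except with probability $\eta_d$.

Lemma A.2 and Markov's inequality give $\sum_{l<K}\|\Delta(F_l,0)\|_F^2/m\le\omega^2M^2/\eta_z$ except with probability $\eta_z$. Outside these two events, (4) and Cauchy–Schwarz yield, for every $k\le K$,

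$$\frac{\|E_k\|_F}{\sqrt m}\le2uR+M\rho\sqrt{\frac d{d-1}},\qquad \rho=\sqrt{\frac{k(1-q)}{\eta_zqd}},\quad d=d_{\min}.$$

If $\rho\le2$, the right side is at most $R\{2u+\rho+1/(d-1)\}\le R(3u+\rho)\le r_k$. If $\rho>2$, the deterministic bound $\|E_k\|_F/\sqrt m\le M+R\le r_k$ suffices.
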